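\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{indentfirst}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newtheorem*{main}{Main Theorem}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclareMathOperator{\E}{\mathbb{E}}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Tomaszewski's problem on randomly signed sums\\with bounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take a unit vector $(v_1, \dots, v_n)$ and form its $2^n$ signed sums $S = \sum \pm v_i$.
Keller and Klein (2022) proved that at least half of them satisfy $\lvert S \rvert \le 1$.
We find sharp bounds under the assumption that every $\lvert v_i \rvert$ is at most~$1/m$.
For every integer $m \ge 3$, the fraction of sums with $\lvert S \rvert < 1$ is minimized by $m^2$ equal coefficients.
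For every sufficiently large integer~$m$, the fraction with $\lvert S \rvert \le 1$ is minimized by $(m+1)^2 - 2$ equal coefficients.
\end{abstract}

\section{Introduction}

Take a unit vector $(v_1, \dots, v_n)$ in $\mathbb{R}^n$ and form its $2^n$ signed sums $S = \pm v_1 \pm \dots \pm v_n$.
Tomaszewski's problem, recorded by Guy~\cite{Guy} in 1986, asks whether $\abs{S} \le 1$ for at least half of them.

Holzman and Kleitman~\cite{HK} obtained the fraction~$\frac38$, even for $\abs{S} < 1$ when no $\abs{v_i}$ equals~$1$.
The fraction with $\abs{S} \le 1$ was raised to $\frac{13}{32}$ by Boppana and Holzman~\cite{BH},
to $0.427685$ by Boppana, Hendriks, and van Zuijlen~\cite{BHZ},
and to $0.46$ by Dvo\v{r}\'ak, van Hintum, and Tiba~\cite{DHT}.
Keller and Klein~\cite{KK} then reached~$\frac12$.

The vector $(1/\sqrt2, 1/\sqrt2)$ shows that a bound above $\frac12$ has to depend on the coefficients.
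It is natural to let it depend on $v^* = \max_i \abs{v_i}$.
The Berry--Esseen theorem gives the fraction $0.682 - 1.12\, v^*$ (see~\cite{BD} and \cite[Section~4]{KK}).
Keller and Klein refined that estimate, and showed in particular that $\abs{S} < 1$ for at least half of the sums when $v^* \le 0.31$.
For equal coefficients, sharp bounds are due to van Zuijlen~\cite{vZ}.
Dzindzalieta, Ju\v{s}kevi\v{c}ius, and \v{S}ileikis~\cite{DJS} gave sharp tail bounds for bounded coefficients
when the number of terms is prescribed in place of the sum of squares.

This paper gives sharp bounds for $v^* \le 1/m$, with any number of terms.
To state them, we pass to probabilities.
Throughout, $a_1, \dots, a_n$ are independent \emph{random signs}, each equal to $+1$ or $-1$ with probability~$\frac12$,
and $S = \sum_{i=1}^n a_i v_i$.
We write $W_N$ for a sum of $N$ independent random signs.

\begin{main}
There is an absolute constant $m_0$ for which the following holds.
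Let $m$ be a positive integer, and suppose that the real numbers $v_1, \dots, v_n$ satisfy $\abs{v_i} \le 1/m$ for all~$i$.
\begin{enumerate}
\item[\textup{(a)}]
If $m \ge 3$ and $\sum_i v_i^2 = 1$, then
\[
  \Pr[ \abs{S} < 1 ] \ge \Pr[ \abs{W_{m^2}} < m ] ,
\]
with equality if and only if every nonzero $v_i$ is $\pm 1/m$.
\item[\textup{(b)}]
If $m \ge m_0$ and $\sum_i v_i^2 \le 1$, then
\[
  \Pr[ \abs{S} \le 1 ] \ge \Pr[ \abs{W_{(m+1)^2 - 2}} \le m ] .
\]
\end{enumerate}
\end{main}

For $m = 4$, $5$, and $10$, the bound in~(a) is $0.5455\ldots$, $0.5756\ldots$, and $0.6317\ldots\,$.
It increases with~$m$, as we see by applying (a) to coefficients equal to $1/(m+1)$.
So it exceeds $\frac12$ for every $m \ge 4$.
At $m = 2$ the same formula gives the $\frac38$ of Holzman and Kleitman.

Part~(b) is sharp as well.
If $\frac1{m+1} < w \le \frac1m$, then equality holds for $n = (m+1)^2 - 2$ coefficients equal to $\min(w, 1/\sqrt n\,)$.
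Thus, for every sufficiently small real~$w > 0$, part~(b) determines the exact minimum of $\Pr[\abs{S} \le 1]$
subject to $\sum v_i^2 \le 1$ and $v^* \le w$.
At $m = 1$ the inequality in~(b) is the theorem of Keller and Klein.
We conjecture that it holds for every~$m$, but we prove it only for large~$m$, and we do not compute~$m_0$.
Both bounds have the form $0.6826\ldots - (\sqrt{2/(\pi e)} + o(1))/m$, where $\sqrt{2/(\pi e)} = 0.4839\ldots\,$.

\section{Proof of the bound for the open interval}

This section establishes a more general form of part~(a), stated as Theorem~\ref{thm:open}.
We replace the indicator of the interval by a smaller function that loses nothing on~$W_N$,
and then compare characteristic functions.

Fix integers $t \ge 3$ and $N \ge t^2$ of the same parity.
We rescale the problem, and assume in this section that $0 \le v_i \le 1$ and $\sum_i v_i^2 = N$.
The characteristic function of $S$ is
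\[
  \varphi(\theta) = \prod_{i} \cos (v_i \theta) ,
\]
and that of $W_N$ is $\cos^N \theta$.
We will often use that $e^{y^2/2} \cos y$ decreases from $1$ to $0$ on $[0, \pi/2]$.
Put $\lambda = 1 + 1/t$ and
\[
  K(\theta) = \Bigl(1 - \frac{\theta}{\pi}\Bigr) \frac{\sin((t-1)\theta)}{\sin\theta} + \frac{\lambda}{\pi} \sin (t\theta)
  \qquad (0 < \theta < \pi).
\]

The first lemma rests on a construction of Beurling and Selberg (see Vaaler~\cite{Vaaler}).
With $\lambda = 1$, the function $M$ in its proof would be Selberg's minorant of an interval.
Our larger $\lambda$ is needed in Lemma~\ref{lemma:high}.

\begin{lemma} \label{lemma:minorant}
Every random variable $X$ satisfies
\[
  \Pr[\abs{X} < t] \ge \frac{2}{\pi} \int_0^\pi K(\theta) \E[\cos (\theta X)] \, d\theta .
\]
Equality holds if $X$ takes only integer values with the parity of~$t$.
\end{lemma}

\begin{proof}
Let $M(s) = \frac2\pi \int_0^\pi K(\theta) \cos(s\theta)\, d\theta$, and write $z = (t+s)/2$ and $z' = (t-s)/2$.
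We have $\cos(s\theta) \sin((t-1)\theta)/\sin\theta = \sum_{j=1}^{t-1} \cos(2(z-j)\theta)$.
Integrating term by term gives
\[
  M(s) = \Bigl(\frac{\sin \pi z}{\pi}\Bigr)^2
    \Biggl( \sum_{j=1}^{t-1} \frac{1}{(z-j)^2} + \lambda \Bigl(\frac1z + \frac1{z'}\Bigr) \Biggr),
\]
with the limiting value at integers~$z$.
At those integers, $M(s)$ equals the indicator of $\abs{s} < t$.
It remains to show that $M$ is at most this indicator elsewhere.

Suppose that $\abs{s} < t$, so that $z$ and $z'$ are positive.
Recall that $\sum_{j \in \mathbb{Z}} (z-j)^{-2} = (\pi/\sin \pi z)^2$.
The trapezoid rule for convex functions gives $\sum_{j \ge 0} (z+j)^{-2} \ge \frac1z + \frac1{2z^2}$.
So the terms with $j \le 0$ or $j \ge t$ in the sum over $\mathbb{Z}$ total at least
\[
  \frac1z + \frac1{z'} + \frac1{2z^2} + \frac1{2z'^2}
  \ge \frac1z + \frac1{z'} + \frac1{zz'}
  = \lambda \Bigl(\frac1z + \frac1{z'}\Bigr).
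\]
Hence $M(s) \le 1$.
If $s > t$, then $\sum_{j=1}^{t-1} (z-j)^{-2} \le \int_0^t (z-y)^{-2}\, dy = -(\frac1z + \frac1{z'})$, so $M(s) \le 0$.
The case $s < -t$ follows because $M$ is even.
\end{proof}

We split the integral at~$\pi/2$.
On the lower half we spread the squared coefficients apart, two at a time,
a device familiar from Eaton's moment inequalities~\cite{Eaton}.

\begin{lemma} \label{lemma:low}
We have $\int_0^{\pi/2} K(\theta) (\varphi(\theta) - \cos^N\theta) \, d\theta \ge 0$.
The inequality is strict unless every $v_i$ is $0$ or~$1$.
\end{lemma}

\begin{proof}
Because $N$ is an integer, if some coefficient lies in $(0,1)$, then two do, say $0 < w \le v < 1$.
Increase $v^2$ and decrease $w^2$ at unit rate until $v = 1$ or $w = 0$.
Finitely many such moves turn $\varphi(\theta)$ into $\cos^N\theta$.
It suffices to show that each move strictly decreases $\int_0^{\pi/2} K\varphi$.

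During a move, the rate of change of $\cos(v\theta)\cos(w\theta)$ is
\[
  -\frac\theta2 \Bigl( \frac{\sin (v\theta) \cos (w\theta)}{v} - \frac{\cos (v\theta) \sin (w\theta)}{w} \Bigr)
  = -\frac{v^2 - w^2}{2}\, \theta^4 \int_0^1 r^2 \, \frac{\sin (v\theta r)}{v\theta r} \, \frac{\sin (w\theta r)}{w \theta r} \, dr .
\]
(To check this, differentiate the expression in large parentheses with respect to~$\theta$.)
The last integral is positive and decreasing for $0 \le \theta \le \pi/2$.
The squares of the other coefficients add up to at least $N - 2 \ge 7t^2/9$.
Therefore the rate of change of $\varphi(\theta)$ is
\[
  -\tfrac12 (v^2 - w^2)\, \theta^4 e^{-7t^2\theta^2/18} g(\theta),
\]
where $g$ is positive and nonincreasing on $[0, \pi/2)$.

Let $x = t\theta$.
For $x \le \pi$, concavity gives $\sin((t-1)\theta) \ge \frac23 \sin x$, and so $\theta K(\theta) \ge \frac23 \sin x$.
Since $\theta(1 - \theta/\pi) \le \sin\theta$ and $\lambda \le \frac43$, we also have
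\begin{equation} \label{eq:Kbound}
  \abs{\theta K(\theta)} \le \tfrac53 \qquad (0 < \theta \le \pi/2).
\end{equation}
It follows that $\int_0^{\pi/2} K(\theta) \theta^4 e^{-7t^2\theta^2/18} g(\theta)\, d\theta$ is at least
\[
  \frac{g(\pi/t)}{t^4} \left( \frac23 \int_0^\pi x^3 e^{-7x^2/18} \sin x \, dx - \frac53 \int_\pi^\infty x^3 e^{-7x^2/18} \, dx \right).
\]
The first integrand is log-concave and exceeds $0.8$ at $x = 1.2$ and at $x = 2.5$, so the first integral exceeds~$1$.
The second integral equals $\frac{162}{49}(1 + 7\pi^2/18) e^{-7\pi^2/18} < 0.35$.
Thus the displayed quantity is positive.
\end{proof}

On the upper half we write $\theta = \pi - \psi$, where $0 \le \psi < \pi/2$.
Define $\psi_0 = 2/t$ and
\[
  u(\psi) = \cos^N\psi - (-1)^N \varphi(\pi - \psi),
  \qquad
  R(\psi) = \begin{cases} \cos\psi & \text{if } \psi \le \pi/3, \\ e^{-\psi^2/2} & \text{if } \psi > \pi/3. \end{cases}
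\]
Note that $\psi_0 \le \frac23$ and $\cos\psi \le R(\psi) \le e^{-\psi^2/2}$.
The next lemma bounds $u$ from below before $\psi_0$, and bounds $\abs{u}$ on a matching scale after~$\psi_0$.

\begin{lemma} \label{lemma:u}
We have $u \ge 0$ on $[0, \pi/3]$.
Moreover, at least one of the following statements holds.
\begin{enumerate}
\item[\textup{(i)}]
For $\psi \le \psi_0$ we have $u \ge 0.55\, \dfrac{\tan\psi}{\tan\psi_0} \cos^N\psi$,
and for $\psi \ge \psi_0$ we have $\abs{u} \le 2R^N$.
\item[\textup{(ii)}]
There is a $\beta \ge 0$ such that for $\psi \le \psi_0$ we have $u \ge \frac{11}{16}\beta \tan\psi \cos^N\psi$,
and for $\psi \ge \psi_0$ we have $\abs{u} \le 1.4\, \beta R^{N-1} \sin\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an index $i$ \emph{large} if $v_i > \frac12$, and \emph{small} otherwise.
Let $\ell$ be the number of large indices, and let $\eta$ be the sum of $v_i^2$ over the small ones.

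We always have $v_i\theta \in [v_i\psi, \pi - v_i\psi]$, so $\abs{\cos (v_i\theta)} \le e^{-v_i^2\psi^2/2}$.
Suppose that $\psi \le \pi/3$.
If $i$ is large, then $v_i\theta \in [\psi, \pi - \psi]$, so $\abs{\cos (v_i\theta)} \le \cos\psi \le (\cos\psi)^{v_i^2}$.
If $i$ is small, then $0 \le \cos(v_i\theta) \le e^{-2\pi^2 v_i^2/9} \le (\frac14 \cos\psi)^{v_i^2}$.
We conclude that
\begin{equation} \label{eq:factor}
  \abs{\cos (v_i\theta)} \le R(\psi)^{v_i^2} \qquad (0 \le \psi < \pi/2),
\end{equation}
that $\abs{u} \le 2R^N$ everywhere, and that $u \ge (1 - 4^{-\eta})\cos^N\psi \ge 0$ on $[0,\pi/3]$.
If $\ell < N$, then $\eta \ge 1$ and (i) holds.
From now on assume that $\ell \ge N$.

For large $i$, put $\alpha_i = (1 - v_i)(\pi - \psi) \in [0, \pi/2)$, so that $\cos(v_i\theta) = -\cos(\psi + \alpha_i)$.
Define
\[
  b_i(\psi) = \begin{cases}
    1 - \dfrac{\cos(\psi + \alpha_i)}{\cos\psi} = 1 - \cos\alpha_i + \sin\alpha_i \tan\psi & \text{if $i$ is large}, \\[2ex]
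    1 - \cos(v_i(\pi - \psi)) & \text{if $i$ is small},
  \end{cases}
\]
and let $A = \sum_i b_i$ and $\Pi = \prod_i (1 - b_i)$.
Then
\[
  u = \cos^N\psi - (-1)^{\ell - N}\, \Pi \cos^\ell\psi .
\]
Each $b_i$ is nonnegative, and each $b_i/\tan\psi$ is nonincreasing.
Setting $\beta = A(\psi_0)/\tan\psi_0$, we get $A \ge \beta\tan\psi$ for $\psi \le \psi_0$ and $A \le \beta\tan\psi$ for $\psi \ge \psi_0$.

Let $\psi \le \psi_0$.
For large $i$ we have $\psi + \alpha_i \le \frac\pi2 + \frac\psi2$, and so $1 - b_i \ge -\sin\frac13/\cos\frac23 > -0.45$.
Thus every factor of $\Pi$ lies in $[-0.45, 1]$, which gives
\[
  -0.45 \le \Pi \le \max(0.45, e^{-A}).
\]
If $\ell - N$ is odd, then $u \ge 0.55\cos^N\psi$ and (i) holds.
So assume that $\ell - N$ is even.
Because $1 - e^{-A}$ is concave in $A$ and $1 - e^{-0.8} > 0.55$, we have
\[
  u \ge 0.55 \min\Bigl(1, \frac{\beta\tan\psi}{0.8}\Bigr) \cos^N\psi .
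\]
If $\beta\tan\psi_0 \ge 0.8$, then (i) holds.
Otherwise we have the first half of~(ii).

For the second half, let $\psi \ge \psi_0$ and write $u = (\cos^N\psi - \cos^\ell\psi) + (1 - \Pi)\cos^\ell\psi$.
For large $i$ and $w = 1 - v_i$, we have $1 - v_i^2 = 2w - w^2 \le \sin 2w \le \sin\alpha_i(\psi_0)$.
Hence $\ell - N \le \sum_{i \text{ large}} (1 - v_i^2) \le \beta$.
With $\tau = \tan(\psi/2)$, we have $(1 - \cos\psi)\cos\psi \le \tau(1 - \tau^2)\sin\psi \le 0.4\sin\psi$.
Therefore
\[
  0 \le \cos^N\psi - \cos^\ell\psi \le \beta(1 - \cos\psi)\cos^N\psi \le 0.4\, \beta R^{N-1}\sin\psi .
\]
Now pass from
$\Pi\cos^\ell\psi = \prod_{i \text{ large}} \cos(\psi + \alpha_i) \prod_{i \text{ small}} \cos(v_i\theta)$
to $\cos^\ell\psi$ one factor at a time,
first replacing the large factors by $\cos\psi$ and then the small factors by~$1$.
The step for index $i$ changes the product by at most $b_i R^{N-1}\cos\psi$.
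For large $i$ this follows from~\eqref{eq:factor} and $\cos\psi \le R$, and for small $i$ it follows from $\ell \ge N$.
So $\abs{1 - \Pi}\cos^\ell\psi \le A R^{N-1}\cos\psi \le \beta R^{N-1}\sin\psi$.
Adding the two estimates completes~(ii).
\end{proof}

These bounds settle the upper half of the integral.

\begin{lemma} \label{lemma:high}
We have $\int_{\pi/2}^{\pi} K(\theta) (\varphi(\theta) - \cos^N\theta) \, d\theta \ge 0$.
\end{lemma}

\begin{proof}
Let $x = t\psi$.
Expanding $\sin((t-1)\psi)$, we find that
\begin{equation} \label{eq:L}
  K(\pi - \psi) = \frac{(-1)^{t+1}}{\pi t} L, \quad \text{where } L = x\cos x + \mu\sin x \text{ and } \mu = 1 + t(1 - \psi\cot\psi).
\end{equation}
Convexity of $1 - \psi\cot\psi$ gives $1 \le \mu \le 1 + 2x/\pi$.
Since $N$ and $t$ have the same parity, the integral in the lemma is $J/(\pi t^2)$, where $J = \int_0^{\pi t/2} L u \, dx$.

Let $\kappa(x) = x\cos x + \sin x$, which is positive on $(0,2]$.
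On $[0,\pi]$ we have $L \ge \kappa$, $u \ge 0$, and $\abs{\kappa'} \le \sqrt{4 + \pi^2} < 4$.
For $x \ge \pi$ we have $\mu \le x$, and so $\abs{L} \le \sqrt2\, x \le 4(x-2)$.
Consequently
\[
  J \ge \int_0^2 \kappa u \, dx - 4\int_2^{\pi t/2} (x - 2)\abs{u} \, dx .
\]
Put $c = (\cos\psi_0)^{N - t^2}$.
On $[0,\frac23]$ we have $\cos\psi \ge e^{-0.55\psi^2}$, because $-\psi^{-2}\log\cos\psi$ increases and is less than $0.55$ at~$\frac23$.
So $\cos^N\psi \ge c e^{-0.55x^2}$ for $x \le 2$.
For $x \ge 2$ we have $R \le \cos\psi_0$, because $e^{-\pi^2/18} < \cos\frac23$.
So $R^N \le ce^{-x^2/2}$ and $R^{N-1} \le ce^{-4x^2/9}$ there.

Three numerical integrals remain.
Let
\[
  I_1 = \int_0^2 x\kappa \, dx = 3\sin 2 + 2\cos 2, \qquad I_3 = \int_0^2 x^3\kappa \, dx = -2\sin 2 - 12\cos 2 .
\]
Using Jensen's inequality for the first line and integration by parts for the third, we get
\begin{align*}
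  \int_0^2 x\kappa e^{-0.55x^2} dx &\ge I_1 e^{-0.55 I_3/I_1} > 0.75, \\
  \int_2^\infty (x-2)e^{-x^2/2} dx &= e^{-2} - 2\int_2^\infty e^{-x^2/2} dx < 0.0213, \\
  \int_2^\infty x(x-2)e^{-4x^2/9} dx &= \frac98 \int_2^\infty e^{-4x^2/9} dx < 0.09 .
\end{align*}
We also have $\sin\psi \le x/t \le \tan\psi$ and $t\tan\psi_0 \le 3\tan\frac23 < 2.37$.
In cases (i) and (ii) of Lemma~\ref{lemma:u}, respectively, we obtain
\[
  J \ge c\Bigl(\frac{0.55}{2.37} \cdot 0.75 - 8 \cdot 0.0213\Bigr)
  \quad\text{and}\quad
  J \ge \frac{c\beta}{t}\Bigl(\frac{11}{16} \cdot 0.75 - 5.6 \cdot 0.09\Bigr).
\]
Both expressions in parentheses are positive.
\end{proof}

Putting the two halves together, we get a comparison with~$W_N$.

\begin{theorem} \label{thm:open}
Let $t \ge 3$ and $N \ge t^2$ be integers of the same parity.
If $\abs{v_i} \le 1$ for all $i$ and $\sum_i v_i^2 = N$, then
\[
  \Pr[\abs{S} < t] \ge \Pr[\abs{W_N} < t],
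\]
with equality if and only if every nonzero $v_i$ is $\pm1$.
\end{theorem}

\begin{proof}
Changing the signs of the $v_i$ does not affect the distribution of~$S$, so we may take $v_i \ge 0$.
Lemmas~\ref{lemma:minorant}, \ref{lemma:low}, and~\ref{lemma:high} give
\[
  \Pr[\abs{S} < t] \ge \frac2\pi\int_0^\pi K(\theta)\varphi(\theta)\, d\theta
  \ge \frac2\pi\int_0^\pi K(\theta)\cos^N\theta \, d\theta = \Pr[\abs{W_N} < t].
\]
The second inequality is strict unless every $v_i$ is $0$ or~$1$, in which case $S$ is distributed as~$W_N$.
\end{proof}

\section{Proof of the bound for the closed interval}

We turn to part~(b).
We first show that a nearly extremal sum is close to a multiple of some~$W_\ell$,
in the spirit of Esseen's study of the worst case in the central limit theorem~\cite{Esseen}.
We then show that the remaining perturbation cannot increase the tail.

Let $Q(x)$ be the probability that a standard normal variable exceeds~$x$, let $\gamma = 1/\sqrt{2\pi e}$,
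and let $T(\ell, j) = \Pr[W_\ell \ge j]$.
We use the bound $\Pr[W_\ell = j] \le 1/\sqrt\ell$ and the following forms of the de Moivre--Laplace theorem
(see Feller~\cite[Sections XV.5 and XVI.4]{Feller}).
If $\ell \to \infty$, $j \equiv \ell \pmod 2$, and $j - \sqrt\ell$ is bounded, then
\begin{equation} \label{eq:binomial}
  \Pr[W_\ell = j] = \frac{2\gamma + o(1)}{\sqrt\ell}, \qquad
  T(\ell, j) = Q(1) + \frac{\gamma(1 + \sqrt\ell - j) + o(1)}{\sqrt\ell} .
\end{equation}
We also use the case of equal coefficients, which is contained in \cite[Theorem~1.1]{vZ}.

\begin{theorem}[van Zuijlen] \label{thm:vZ}
If $m \ge 1$ and $\ell \ge m^2$ are integers, then
\[
  \Pr[W_\ell > \sqrt\ell\,] \le T((m+1)^2 - 2,\, m+1).
\]
\end{theorem}

Call a sequence of sums $S$ \emph{critical} if their coefficients lie in $[0,1]$,
their standard deviations $\sigma$ tend to infinity, and
\begin{equation} \label{eq:critical}
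  \Pr[S > \sigma] \ge Q(1) + \frac{\gamma - o(1)}{\sigma} .
\end{equation}
All asymptotic notation refers to such a sequence, and we freely discard finitely many of its terms.
As before, $\varphi(\theta) = \prod_i \cos(v_i\theta)$.

\begin{lemma} \label{lemma:lattice}
For each sum in a critical sequence, there are a number $0 < h \le 1$ and a set $I$ of $\ell$ indices such that
\[
  \frac{S}{h} = B + D, \qquad B = \sum_{i \in I} a_i, \qquad D = \sum_{i=1}^n a_i d_i, \qquad \sum_{i \in I} d_i = 0 .
\]
Here $\ell \to \infty$, every $\abs{d_i}$ is at most $\frac23$, and $s = (\sum_i d_i^2)^{1/2}$ is bounded.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemma:minorant} with $t = \lfloor 4\sigma/3 \rfloor$ to both $tS/\sigma$ and~$W_{t^2}$.
Let $\theta_1 = \pi\sigma/(2t)$, which lies in $[3\pi/8, \pi/2]$.
On $[0,\pi/2]$ we have $0 \le e^{-y^2/2} - \cos y \le y^4$.
Replacing one factor at a time, we see that for $\theta \le \theta_1$,
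both $\varphi(t\theta/\sigma)$ and $\cos^{t^2}\theta$ are within $2t^2\theta^4 e^{-(t^2-2)\theta^2/2}$ of $e^{-t^2\theta^2/2}$.
By~\eqref{eq:Kbound}, their integrals against $K$ over $[0,\theta_1]$ differ by~$O(t^{-2})$.
By \eqref{eq:Kbound} and~\eqref{eq:L}, we have $\abs{K(\pi - \psi)} \le \psi$ for $\psi \le \pi/2$, and $\abs{K} \le 2$ on $[\theta_1, \pi]$.
In particular, $\int_{\theta_1}^\pi \abs{K(\theta)\cos^{t^2}\theta}\, d\theta = O(t^{-2})$.
Hence
\[
  \Pr[\abs{S} < \sigma] \ge \Pr[\abs{W_{t^2}} < t] - O(t^{-2}) - \frac4\pi\int_{\pi/2}^{4\pi/3} \abs{\varphi(\theta)} \, d\theta .
\]
By~\eqref{eq:binomial}, the first term on the right is $1 - 2Q(1) - (\frac32\gamma + o(1))/\sigma$.
By~\eqref{eq:critical}, the left side is at most $1 - 2Q(1) - (2\gamma - o(1))/\sigma$.
So $\sigma\int_{\pi/2}^{4\pi/3}\abs{\varphi}$ is bounded away from~$0$.

Let $\|y\|$ be the distance from $y$ to $\pi\mathbb{Z}$, and let $F(\theta) = \sum_i \|v_i\theta\|^2$.
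Then $\abs{\varphi} \le e^{-F/2}$.
Let $\theta_*$ minimize $F$ on $[\pi/2, 4\pi/3]$.
We have $\|y\| \ge \abs{y}/5$ for $\abs{y} \le 5\pi/6$.
So for $\theta \in [\pi/2, 4\pi/3]$, the triangle inequality gives
\[
  \sigma^2(\theta - \theta_*)^2/25 \le F(\theta - \theta_*) \le 2F(\theta) + 2F(\theta_*) \le 4F(\theta).
\]
Thus $\abs{\varphi(\theta)} \le e^{-F(\theta_*)/4} e^{-\sigma^2(\theta - \theta_*)^2/400}$.
Integrating, we find that $F(\theta_*)$ is bounded.

Put $h_* = \pi/\theta_* \in [\frac34, 2]$ and $I = \{i : v_i > h_*/2\}$.
Then
\[
  \sum_{i \in I}(v_i - h_*)^2 + \sum_{i \notin I} v_i^2 = F(\theta_*)/\theta_*^2 = O(1).
\]
Since $\sigma \to \infty$, we have $\ell \to \infty$.
Let $h$ be the average of $v_i$ over~$I$.
Then $h \le 1$, and $h - h_* \to 0$ by the Cauchy--Schwarz inequality.
Take $d_i = v_i/h - 1$ for $i \in I$ and $d_i = v_i/h$ otherwise.
The last display shows that $s$ is bounded.
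Because $v_i \le 1 \le \frac43 h_*$, we have $\max_i \abs{d_i} \le \frac12 + o(1)$.
\end{proof}

We keep the notation of this lemma.
Since $\sigma^2 = h^2(\ell + s^2)$, we have
\begin{equation} \label{eq:sigma}
  h\sqrt\ell \le \sigma \le (1 + o(1))\sqrt\ell .
\end{equation}
Let $j$ be an integer with the parity of $\ell$ such that $\abs{j - \sqrt\ell\,} \le 1$.

We need the distribution of $D$ given~$B$.
Write $d(P) = \sum_{i \in P} d_i$.
Recall that if $P$ is a uniformly random $k$-element subset of a set~$U$,
then $d(P)$ has mean $\frac{k}{\abs{U}} d(U)$ and variance at most $\frac{k}{\abs{U}}\sum_{i \in U} d_i^2$.
Order $I$ uniformly at random, independently of the signs.
For each possible value $b$ of~$B$, let $P_b$ consist of the first $(\ell + b)/2$ elements, and define
\[
  D_b' = 2d(P_b), \qquad D'' = \sum_{i \notin I} a_i d_i, \qquad D_b = D_b' + D'' .
\]
Then $D_b$ has the distribution of $D$ given $B = b$, and $D_B$ has the distribution of~$D$.
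The variance bound gives $\E D_b^2 \le 4s^2$ and $\E(D_b - D_{b'})^2 \le 2\abs{b - b'}s^2/\ell$.
Hence
\begin{equation} \label{eq:coupling}
  \E(D_b - D_B)^2 \le \frac{2(\abs{b} + \sqrt\ell\,)}{\ell}\, s^2 .
\end{equation}
This coupling lets us strengthen Lemma~\ref{lemma:lattice}.

\begin{lemma} \label{lemma:close}
Every critical sequence has a subsequence along which $s \to 0$ and $j - \sqrt\ell \to 0$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $j - \sqrt\ell \to \omega \in [-1,1]$ and $D$ converges in distribution to some~$Z$.
The second moments are bounded, so $\E Z = 0$.
By~\eqref{eq:coupling}, $D_{j+2r}$ also converges in distribution to $Z$, for each fixed integer~$r$.
Conditioning on $B$ gives
\[
  \Pr[B + D > \sqrt\ell\,] - T(\ell, j)
  = \sum_{r} \Pr[B = j + 2r]\Bigl(\Pr[D_{j+2r} > \sqrt\ell - j - 2r] - \mathbf{1}_{r \ge 0}\Bigr).
\]
Multiply by $\sqrt\ell$.
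By Chebyshev's inequality, the $r$th term is then $O(1/(1 + r^2))$, uniformly along the sequence.
By~\eqref{eq:binomial} and Fatou's lemma, the upper limit of the sum is at most
\[
  2\gamma\sum_{r \in \mathbb{Z}} \bigl(\Pr[Z \ge -\omega - 2r] - \mathbf{1}_{r \ge 0}\bigr)
  = 2\gamma \E\Bigl\lfloor \frac{Z + \omega}{2} \Bigr\rfloor .
\]
On the other hand, \eqref{eq:critical} and~\eqref{eq:sigma} give $\Pr[B + D > \sqrt\ell\,] \ge Q(1) + (\gamma - o(1))/\sqrt\ell$.
So by~\eqref{eq:binomial}, the lower limit is at least $\gamma\omega = 2\gamma\E[(Z + \omega)/2]$.
It follows that $(Z + \omega)/2$ is almost surely an integer.

Therefore $\prod_i \abs{\cos(\pi d_i)} \to \abs{\E e^{\mathrm{i}\pi Z}} = 1$.
Since $\abs{d_i} \le \frac23$, this product is at most $e^{-\pi^2s^2/8}$.
Hence $s \to 0$ and $Z = 0$.
Then $\omega/2$ is an integer, so $\omega = 0$.
\end{proof}

To get an exact inequality, we must weigh very rare upward deviations of $D$ against downward ones.
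The following elementary lemma does the weighing.

\begin{lemma} \label{lemma:pair}
Let $0 \le \tau \le \frac1{30}$ and $\rho, \rho' \in [\frac13, \frac23]$.
Suppose that the random variables $X$ and $Y$ satisfy
$\E[(Y + \rho X)^2 \mid X] \le \tau^2$ and $\E[(X + \rho' Y)^2 \mid Y] \le \tau^2$.
Then for every $z \ge \frac12$,
\[
  \Pr[X > z] \le \frac{18\tau^2}{z^2}\Pr\bigl[Y \le -\tfrac1{10}\bigr].
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality conditioned on~$X$,
the event that $X > z$ and $\abs{Y + \rho X} \le \frac1{20}$ has probability at least $\frac12\Pr[X > z]$.
On this event, $Y \le -\frac16 + \frac1{20} < -\frac1{10}$ and $X + \rho'Y \ge \frac59 z - \frac1{30} \ge z/3$.
By Chebyshev's inequality conditioned on~$Y$, its probability is at most $9\tau^2z^{-2}\Pr[Y \le -\frac1{10}]$.
\end{proof}

We apply it to the two parts of $D_b$ separately.

\begin{lemma} \label{lemma:tails}
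Far enough along the subsequence of Lemma~\ref{lemma:close},
every integer $r \ge 1$ with $j - 2r \ge -\ell$ satisfies
\[
  \Pr[D_{j-2r} > r] \le \frac{1152\, s^2}{r^2}\Pr\bigl[D_j \le -\tfrac1{20}\bigr].
\]
\end{lemma}

\begin{proof}
Put $b = j - 2r$.
If $D_b > r$, then $D'' > r/2$ or $D_b' > r/2$.
We use Lemma~\ref{lemma:pair} twice, with $\tau = 2s$ and $z = r/2$.

First let $X = D''$, and obtain $Y$ from $X$ by reversing each sign independently with probability~$\frac34$.
Given the original signs, $Y$ has mean $-X/2$ and variance at most~$s^2$.
The pair $(X,Y)$ is exchangeable, so the lemma applies with $\rho = \rho' = \frac12$.
The variable $D_j'$ is independent of~$D''$, and $\Pr[D_j' \le \frac1{20}] \ge \frac12$ because $s \to 0$.
Thus
\[
  \Pr[D'' > r/2] \le \frac{288\, s^2}{r^2}\Pr\bigl[D'' \le -\tfrac1{10}\bigr] \le \frac{576\, s^2}{r^2}\Pr\bigl[D_j \le -\tfrac1{20}\bigr].
\]

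Next consider~$D_b'$.
Since $\abs{D_b'} \le s\sqrt\ell$, we may assume that $r \le 2s\sqrt\ell$, so $b = O(\sqrt\ell\,)$.
Choose a pair $(P, P')$ of subsets of $I$ uniformly at random subject to
\[
  \abs{P} = (\ell + b)/2, \qquad \abs{P'} = (\ell + j)/2, \qquad \abs{P \cap P'} = \lfloor \ell/8 \rfloor .
\]
Then $X = 2d(P)$ and $Y = 2d(P')$ are distributed as $D_b'$ and~$D_j'$.
Given~$P$, the set $P'$ is the union of independent uniform subsets of $P$ and $I \setminus P$ of fixed sizes.
Because $d(I \setminus P) = -d(P)$, the conditional mean of $Y$ is $-\rho X$, where
\[
  \rho = \frac{\abs{P' \setminus P}}{\abs{I \setminus P}} - \frac{\abs{P \cap P'}}{\abs{P}} = \frac12 + o(1)
\]
uniformly in~$r$.
The conditional variance is at most~$4s^2$.
The same reasoning applies with $P$ and $P'$ exchanged.
Using the lemma and $\Pr[D'' \le 0] \ge \frac12$, we get
\[
  \Pr[D_b' > r/2] \le \frac{288\, s^2}{r^2}\Pr\bigl[D_j' \le -\tfrac1{10}\bigr] \le \frac{576\, s^2}{r^2}\Pr\bigl[D_j \le -\tfrac1{20}\bigr].
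\]
Adding the two bounds finishes the proof.
\end{proof}

Everything is now in place for the main theorem.

\begin{proof}[Proof of Main Theorem]
Replace each $v_i$ by $m\abs{v_i}$, so that the coefficients lie in $[0,1]$ and the threshold is~$m$.
Part~(a) is then Theorem~\ref{thm:open} with $t = m$ and $N = m^2$.

Suppose that part~(b) fails for arbitrarily large~$m$.
By symmetry and~\eqref{eq:binomial}, there is a sequence of sums with $m \to \infty$, $\sigma \le m$, and
\begin{equation} \label{eq:counter}
  \Pr[S > m] > T((m+1)^2 - 2,\, m+1) = Q(1) + \frac{\gamma + o(1)}{m} .
\end{equation}
Chebyshev's inequality keeps $\sigma/m$ away from~$0$, and the central limit theorem then forces $\sigma/m \to 1$.
So the sequence is critical.
Pass to the subsequence of Lemma~\ref{lemma:close}, and put $y = m/h$.
Then $y \ge m$, and $y \ge \sqrt\ell \ge j - \frac1{20}$ by~\eqref{eq:sigma}.

The event $S > m$ is the event $B + D > y$.
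If it occurs with $B = j - 2r$ for some $r \ge 1$, then $D > r$.
By Lemma~\ref{lemma:tails}, \eqref{eq:binomial}, and $s \to 0$, we eventually have
\[
  \Pr[B < j,\ B + D > y]
  \le \frac{O(s^2)}{\sqrt\ell}\Pr\bigl[D_j \le -\tfrac1{20}\bigr]
  \le \frac12\Pr[B = j]\Pr[D_j \le y - j].
\]
We also have $\Pr[B \ge j,\ B + D > y] \le T(\ell, j) - \Pr[B = j]\Pr[D_j \le y - j]$.
Therefore
\begin{equation} \label{eq:exact}
  \Pr[S > m] \le T(\ell, j) - \frac12\Pr[B = j]\Pr[D_j \le y - j].
\end{equation}
By \eqref{eq:counter} and~\eqref{eq:sigma}, the left side is at least $Q(1) + (\gamma - o(1))/\sqrt\ell$.
By~\eqref{eq:binomial}, we have $T(\ell, j) = Q(1) + (\gamma + o(1))/\sqrt\ell$.
Hence $\Pr[D_j \le y - j] \to 0$.

However, $\Pr[D_j \le 0] \ge \frac3{32} - o(1)$.
This is clear when $s = 0$.
When $s > 0$, the Paley--Zygmund inequality and $\E D^4 \le 3s^4$ give $\Pr[D_B \le -s/2] \ge \frac3{32}$,
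while \eqref{eq:coupling} gives $\Pr[\abs{D_j - D_B} > s/2] = o(1)$.
So eventually $j > y$.

It follows that $j > \sqrt\ell$ and $j \ge m + 1$, and the latter gives $\sqrt\ell \ge j - \frac1{20} > m$.
By \eqref{eq:exact} and Theorem~\ref{thm:vZ},
\[
  \Pr[S > m] \le T(\ell, j) \le \Pr[W_\ell > \sqrt\ell\,] \le T((m+1)^2 - 2,\, m+1).
\]
This contradicts~\eqref{eq:counter}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BD}
V. K. Bentkus and D. Dzindzalieta.
\newblock A tight {G}aussian bound for weighted sums of {R}ademacher random variables.
\newblock \emph{Bernoulli}, 21(2):1231--1237, 2015.

\bibitem{BHZ}
R. B. Boppana, H. Hendriks, and M. C. A. van Zuijlen.
\newblock {T}omaszewski's problem on randomly signed sums, revisited.
\newblock \emph{Electronic Journal of Combinatorics}, 28(2):P2.35, 2021.

\bibitem{BH}
R. B. Boppana and R. Holzman.
\newblock {T}omaszewski's problem on randomly signed sums: breaking the 3/8 barrier.
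\newblock \emph{Electronic Journal of Combinatorics}, 24(3):P3.40, 2017.

\bibitem{DHT}
V. Dvo\v{r}\'ak, P. van Hintum, and M. Tiba.
\newblock Improved bound for {T}omaszewski's problem.
\newblock arXiv:2005.05031, 2020.

\bibitem{DJS}
D. Dzindzalieta, T. Ju\v{s}kevi\v{c}ius, and M. \v{S}ileikis.
\newblock Optimal probability inequalities for random walks related to problems in extremal combinatorics.
\newblock arXiv:1111.6332, 2011.

\bibitem{Eaton}
M. L. Eaton.
\newblock A note on symmetric {B}ernoulli random variables.
\newblock \emph{Annals of Mathematical Statistics}, 41(4):1223--1226, 1970.

\bibitem{Esseen}
C.-G. Esseen.
\newblock A moment inequality with an application to the central limit theorem.
\newblock \emph{Skandinavisk Aktuarietidskrift}, 39:160--170, 1956.

\bibitem{Feller}
W. Feller.
\newblock \emph{An Introduction to Probability Theory and Its Applications}, volume~II.
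\newblock Wiley, second edition, 1971.

\bibitem{Guy}
R. K. Guy.
\newblock Any answers anent these analytical enigmas?
\newblock \emph{American Mathematical Monthly}, 93(4):279--281, 1986.

\bibitem{HK}
R. Holzman and D. J. Kleitman.
\newblock On the product of sign vectors and unit vectors.
\newblock \emph{Combinatorica}, 12(3):303--316, 1992.

\bibitem{KK}
N. Keller and O. Klein.
\newblock Proof of {T}omaszewski's conjecture on randomly signed sums.
\newblock \emph{Advances in Mathematics}, 407:108558, 2022.

\bibitem{Vaaler}
J. D. Vaaler.
\newblock Some extremal functions in {F}ourier analysis.
\newblock \emph{Bulletin of the American Mathematical Society}, 12(2):183--216, 1985.

\bibitem{vZ}
M. C. A. van Zuijlen.
\newblock On a conjecture concerning the sum of independent {R}ademacher random variables.
\newblock arXiv:1112.4988, 2011.

\end{thebibliography}
\end{document}
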